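# State-constrained shape and source optimization with nonlocal radiation: differentiability in Lipschitz cavities with shadows

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49Q10, 49K20, 35J60, 80A21.

*Key words and phrases.* Shape optimization, nonlocal radiation interface conditions, visibility, state constraints, functions of bounded variation.

**Abstract.** We study stationary heat conduction coupled with diffuse-gray radiation across a cavity in two or three dimensions, and treat the shape of the cavity as a control alongside the heat source. Deforming a nonconvex cavity moves its shadows, so the radiation kernel depends discontinuously on the control. We prove that, for every Lipschitz cavity and nonnegative sources, the temperature is nevertheless continuously Fréchet differentiable in $H^1$ and in the maximum norm, and we compute the derivative. No assumption on the shadows is needed. For black walls, all small Lipschitz deformations are allowed. For gray walls we require slightly more regularity, which holds for $C^{1,\alpha}$ deformations and for finite element deformations of polyhedra. Under a linearized Slater condition, we obtain first-order necessary conditions with pointwise state constraints. Second derivatives can fail to exist even for smooth black walls.

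## 1 Introduction

In sublimation growth, a single crystal forms inside a gas-filled cavity $\Omega_g$ of a hot crucible $\Omega$. Its quality depends on the temperature gradient in the cavity. This gradient can be influenced in two ways: by the heat source $u$ in the solid $\Omega_s=\Omega\setminus\overline\Omega_g$, and by the shape of the wall $\Gamma_r=\partial\Omega_g$, which determines which parts of the crucible exchange radiation. For a given shape, the temperature $y$ solves

$$
\text{(SL)}\qquad\left\{\begin{aligned}
-\operatorname{div}(\kappa\nabla y)&=u\,1_{\Omega_s}&&\text{in }\Omega_s\cup\Omega_g,\\
(\kappa\,\partial_ny)_g-(\kappa\,\partial_ny)_s&=G(\sigma|y|^3y)&&\text{on }\Gamma_r,\\
\kappa\,\partial_{n_0}y+\varepsilon\sigma|y|^3y&=\varepsilon\sigma y_0^4&&\text{on }\Gamma_0=\partial\Omega .
\end{aligned}\right.
$$

Here $n$ points into the gas, $n_0$ is the outer normal of $\Omega$, $\kappa$ is the conductivity, $\varepsilon$ the emissivity, and $G$ the nonlocal radiation operator of Section 1.2.

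We describe shapes by maps $T_\theta=I+\theta$, as in Murat and Simon [18]. All data move with the material. We pose (SL) for the cavity $T_\theta\Omega_g$, and $y$ denotes the temperature pulled back by $T_\theta$. With $d_\theta=\det DT_\theta$ and a desired gradient $z$, the design problem is

$$
\text{(P)}\qquad\text{minimize }\ J(y,u,\theta)=\frac12\int_{\Omega_g}|DT_\theta^{-\top}\nabla y-z|^2d_\theta\,dx+\frac\beta2\int_{\Omega_s}u^2d_\theta\,dx
$$

subject to the state equation and

$$
\theta\in\Theta_{ad},\qquad u_a\le u\le u_b,\qquad y_a\le y\le y_b\ \text{ in }\overline\Omega_g,\qquad y\le y_{\max}\ \text{ in }\overline\Omega_s. \tag{1.1}
$$

For a fixed shape, the state equation was analyzed by Tiihonen [20] and Laitinen and Tiihonen [13]. Meyer, Philip and Tröltzsch [15] treated control constraints. Meyer and Yousept [16], whose paper is our starting point, added the state constraints and derived first- and second-order conditions. Induction heating was included by Druet et al. [6].

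Once the shape varies, a new difficulty appears. The radiation kernel contains the visibility factor, which equals one if two wall points see each other and zero otherwise. It jumps under arbitrarily small deformations. A Lipschitz wall can cast shadows on itself at all scales, and different silhouettes can coincide. The state constraints nevertheless call for a derivative in the maximum norm.

Shape derivatives for models containing the radiosity equation were obtained by Chenais, Monnier and Vila [5] and Monnier [17]. Kita, Matsushima and Oka [12] study optimal design with a local radiation condition, and Noguchi et al. [19] compute sensitivities of a discretized nonlocal model. In computer graphics and vision, it is well known that moving silhouettes contribute a boundary integral. It has been computed for polyhedral or piecewise smooth scenes by Arvo [2], Gargallo, Prados and Sturm [7], Li et al. [14], Zhang et al. [21] and Bangaru et al. [3], by differentiating integrals across regularly moving discontinuities. To our knowledge, no existing theorem gives differentiability of the radiation operator or of the temperature for an arbitrary nonconvex cavity.

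We prove such a theorem for all Lipschitz cavities. The deformations are small and Lipschitz, and for gray walls they satisfy the mild additional condition of Definition 1.1. The proof has two geometric ingredients.

- The distance to the wall, as a function of the viewing direction, has uniformly bounded variation. A maximal inequality then bounds the amount of radiation that a deformation can intercept (Section 2).
- Almost every point of a shadow boundary is produced by exactly one point of the wall. This replaces any hypothesis of general position and leads to a formula for the derivative (Section 3).

Section 4 deduces that the control-to-state operator is $C^1$ near nonnegative sources. Section 5 derives the optimality system of (P) under a linearized Slater condition. Section 6 shows that, in contrast to the fixed-shape problem of [16], second derivatives need not exist.

### 1.1 Standing assumptions and notation

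We write $\mathbb S$ for the unit sphere, $B_r(x)$ for open balls, and $c$ for generic positive constants. The opaque set is $S=\mathbb R^N\setminus\Omega_g$. A Lipschitz open set is one that lies locally on one side of a Lipschitz graph. For facts on $BV$ functions we refer to [1].

**Definition 1.1.** Let $\Theta_0$ be the space of Lipschitz fields $\theta:\mathbb R^N\to\mathbb R^N$ vanishing outside $\Omega$, with norm $\operatorname{Lip}\theta$. Fix $\alpha\in(0,1/4)$, as small as desired, and put

$$
M\theta(x)=\sup_{r>0}\ r^{-\alpha}\operatorname*{ess\,osc}_{\Omega_g\cap B_r(x)}D\theta,\qquad x\in\Gamma_r .
$$

The Banach space $\Theta$ consists of all $\theta\in\Theta_0$ with $\|\theta\|_\Theta=\operatorname{Lip}\theta+\|M\theta\|_{L^4(\Gamma_r)}<\infty$.

Every $C^{1,\alpha}$ field in $\Theta_0$ belongs to $\Theta$. If $\Omega_g$ is polyhedral, so does every field in $\Theta_0$ that is piecewise polynomial on a simplicial mesh of $\Omega_g$. Indeed, $M\theta\le c\,d^{-\alpha}$, where $d$ is the distance to the $(N-2)$-skeleton of the mesh.

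We denote by $\mathcal D(\Theta)$ and $\mathcal D(\Theta_0)$ the open balls about $0$ of a sufficiently small radius $\delta_0$, which depends only on the data.

**Assumption 1.1.**

$(\mathcal A_1)$ $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, and $\Omega_g$ is a nonempty Lipschitz open set with $\overline\Omega_g\subset\Omega$.

$(\mathcal A_2)$ The functions $\kappa\in L^\infty(\Omega)$, $\varepsilon\in L^\infty(\Gamma_r\cup\Gamma_0)$ and $y_0\in L^\infty(\Gamma_0)$ have positive lower bounds $\kappa_{\min}$, $\varepsilon_{\min}$ and $y_{\min}$. Moreover, $\varepsilon\le1$ and $\sigma>0$.

$(\mathcal A_3)$ The space of deformations is $X=\Theta$. If $\varepsilon=1$ on $\Gamma_r$ (black walls), $X=\Theta_0$ is also allowed. The set $\Theta_{ad}\subset\mathcal D(X)$ is convex.

$(\mathcal A_4)$ $z\in L^2(\Omega_g)^N$, $\beta>0$, $y_a,y_b,y_{\max}\in C(\overline\Omega)$, and $u_a,u_b\in L^2(\Omega_s)$ satisfy $0\le u_a\le u_b$.

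### 1.2 Known facts on the radiation operator

By $(\mathcal A_1)$, there are $c_0\in(0,1)$, $r_0>0$ and finitely many closed sets $S_i$ and unit vectors $e_i$ such that

$$
S=\bigcup_iS_i,\qquad S_i+C_i\subset S,\qquad C_i=\{d:\ e_i\cdot d>c_0|d|,\ |d|<r_0\}. \tag{1.2}
$$

If $\operatorname{Lip}\theta$ is small, the sets $T_\theta\Omega_g$ are Lipschitz, and their complements satisfy (1.2) with common, slightly smaller cones. The constants in Section 2 are therefore uniform when any of these cavities serves as the reference.

Almost everywhere on $\Gamma_r$, the surface Jacobian $j_\theta$ and the pulled-back normal $n_\theta$ satisfy $j_\theta n_\theta=\operatorname{cof}(I+D_\Gamma\theta)n$, where $D_\Gamma$ is the tangential derivative. Both depend smoothly on $\theta\in\mathcal D(\Theta_0)$ with values in $L^\infty$. Their derivatives at $0$ in a direction $\xi$ are $\operatorname{div}_\Gamma\xi$ and $n'[\xi]=-(D_\Gamma\xi)^\top n$.

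**Definition 1.2.** For $x\in\Gamma_r$ and $v\in\mathbb S$, the free path and the material point hit by the ray are

$$
\ell_\theta(v)=\inf\{r>0:\ T_\theta x+rv\in T_\theta S\},\qquad h_\theta(v)=T_\theta^{-1}\big(T_\theta x+\ell_\theta(v)v\big).
$$

With $c_2=1/2$, $c_3=1/\pi$ and $\rho=1-\varepsilon$, we set

$$
(K_\theta g)(x)=c_N\int_{\mathbb S}(n_\theta(x)\cdot v)_+\,g(h_\theta(v))\,dv,\qquad G_\theta=(I-K_\theta)(I-\rho K_\theta)^{-1}\varepsilon .
$$

The dependence of $\ell_\theta$ and $h_\theta$ on $x$ is suppressed, and so is the index $\theta=0$.

If $\Gamma_r$ has a tangent plane at $x$, then $\ell$ is locally bounded away from zero on $\mathbb S_+=\{v:n(x)\cdot v>0\}$ and vanishes on the opposite open hemisphere.

Put $\pi_\theta(x')=(T_\theta x'-T_\theta x)/|T_\theta x'-T_\theta x|$. Let $\omega_\theta$ be the image under $h_\theta$ of the surface measure on $\{v:n_\theta(x)\cdot v>0\}$. Its mass is $|\mathbb S|/2$, and the area formula gives

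$$
\omega_\theta=\Xi_\theta k_\theta\,ds,\qquad k_\theta(x')=\frac{|(j_\theta n_\theta)(x')\cdot(T_\theta x'-T_\theta x)|}{|T_\theta x'-T_\theta x|^N},\qquad K_\theta g(x)=c_N\int n_\theta(x)\cdot\pi_\theta\ g\,d\omega_\theta. \tag{1.3}
$$

The visibility factor $\Xi_\theta(x')$ equals one if the open segment from $T_\theta x$ to $T_\theta x'$ lies in $T_\theta\Omega_g$, and zero otherwise.

Thus $K_\theta$ is the usual view factor operator [13, 20]. It is positive and symmetric with respect to $j_\theta\,ds$, and $K_\theta1=1$. Hence it is a contraction on every $L^p(j_\theta ds)$, and $(I-\rho K_\theta)^{-1}$ and $(I-K_\theta\rho)^{-1}$ are uniformly bounded on $L^p(\Gamma_r)$, $1\le p\le\infty$. Finally,

$$
G_\theta=\varepsilon-H_\theta,\qquad H_\theta=\varepsilon K_\theta(I-\rho K_\theta)^{-1}\varepsilon, \tag{1.4}
$$

where $H_\theta$ is positive, symmetric with respect to $j_\theta\,ds$, and satisfies $H_\theta1=\varepsilon$.

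## 2 Lipschitz dependence of the radiation operator on the shape

Fix $x\in\Gamma_r$. In coordinates centered at $x$, the shadow and the visible region are

$$
\Sigma=\{\lambda(b-x):\ b\in S,\ \lambda\ge1\},\qquad W=\mathbb R^N\setminus\Sigma=\{rv:\ v\in\mathbb S,\ 0<r<\ell(v)\}.
$$

Let $\Sigma^\circ$ be the open set obtained by allowing only $b\in\operatorname{int}S$, and put $\Lambda=\overline\Sigma\setminus\Sigma^\circ$. This compact set contains $\partial W$. It also contains the seams at which two shadows just meet and which a deformation may open. The sets $\Sigma_\theta,W_\theta,\Lambda_\theta$ are defined in the same way from $T_\theta S$ and $T_\theta x$.

The first lemma applies a classical argument for sets with the cone property.

**Lemma 2.1.** *For every ball $B_r$ and $0<\delta\le r$,*

$$
\mathcal H^{N-1}(\Lambda\cap B_r)\le cr^{N-1},\qquad|\{\operatorname{dist}(\cdot,\Lambda)\le\delta\}\cap B_r|\le c\,\delta r^{N-1}, \tag{2.1}
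$$

*with $c$ independent of $x$.*

*Proof.* Let $\Sigma_i$ be the part of $\Sigma$ generated by $S_i$. Since $C_i$ is open and $C_i/\lambda\subset C_i$ for $\lambda\ge1$,

$$
\overline\Sigma_i+C_i=\Sigma_i+C_i\subset\Sigma^\circ. \tag{2.2}
$$

Hence the difference $d$ of two points of $\Lambda\cap\overline\Sigma_i$ satisfies $|e_i\cdot d|\le c_0|d|$ whenever $|d|<r_0$. Also, $\Lambda$ lies in the closed ball of radius $\operatorname{diam}\Omega_g$. So $\Lambda$ is covered by a bounded number of Lipschitz graphs with bounded Lipschitz constants, and (2.1) follows. □

**Lemma 2.2.** *For $0<a\le1$, we have $\ell^a\in BV(\mathbb S)$ and $|D\ell^a|(\mathbb S)\le c_a$. Moreover,*

$$
\|\ell_\theta-\ell\|_{L^1(\mathbb S)}\le c\operatorname{Lip}\theta\qquad\text{for }\theta\in\mathcal D(\Theta_0). \tag{2.3}
$$

*Proof.* By (2.1), $W$ has finite perimeter. Let $Z$ be a smooth tangent field on $\mathbb S$ with $|Z|\le1$. Polar coordinates and the Gauss–Green theorem give

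$$
\int_{\mathbb S}\ell^a\operatorname{div}_{\mathbb S}Z\,dv=a\int_W\operatorname{div}\big(|\eta|^{a+1-N}Z(\eta/|\eta|)\big)\,d\eta\le a\int_\Lambda|\eta|^{a+1-N}d\mathcal H^{N-1}\le c_a .
$$

The origin can be removed by a radial cutoff, which contributes nothing because $Z$ is tangential. The last bound is (2.1), summed over dyadic shells.

Let $t=\operatorname{Lip}\theta$. The points $\eta=\lambda(b-x)$ and $\lambda(T_\theta b-T_\theta x)$ differ by at most $t|\eta|$. Consequently,

$$
\operatorname{dist}(\eta,\Lambda\cup\Lambda_\theta)\le2t|\eta|\qquad\text{for }\eta\in W\triangle W_\theta. \tag{2.4}
$$

Since $\|\ell_\theta-\ell\|_{L^1}=\int_{W\triangle W_\theta}|\eta|^{1-N}d\eta$, another dyadic summation of (2.1) proves (2.3). □

Estimate (2.3) is not sufficient for gray walls, because reflected radiation is in general discontinuous along $\Gamma_r$. We need a bound in total variation.

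**Lemma 2.3.** *Let $\theta\in\mathcal D(\Theta_0)$ and $t=\operatorname{Lip}\theta$. For almost every $x\in\Gamma_r$:*

*(a) if $\theta\in\Theta$, then $|\omega_\theta-\omega|(\Gamma_r)\le c\,(t+M\theta(x))$;*

*(b) $\int|x'-x|^\gamma\,d|\omega_\theta-\omega|(x')\le c_\gamma t$ for $0<\gamma\le1$.*

*Proof.* Put $\mu(r)=\min\{2t,M\theta(x)r^\alpha\}$ in case (a), and $\mu(r)=2t$ in case (b). For $v\in\mathbb S_+$, the derivative of $r\mapsto\theta(x+rv)$ oscillates by at most $\mu(\ell(v))$ on $(0,\ell(v))$.

Let $\mathcal L=\{v\in\mathbb S_+:\Xi_\theta(h(v))=0\}$ be the set of directions whose target becomes hidden. By (1.3),

$$
(\omega-\omega_\theta)_+\le\Xi\,(k-k_\theta)_+\,ds+h_\#(1_{\mathcal L}\,dv). \tag{2.5}
$$

It suffices to estimate the right-hand side. In (a), this is because $\omega$ and $\omega_\theta$ have equal mass. In (b), the negative part is handled by exchanging the two cavities.

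*Step 1: the Jacobian.* Let $x'$ be visible from $x$, and let $r=|x'-x|$. In case (a), for almost every $x'$, $D\theta$ has an essential limit $A$ at $x'$ from within $\Omega_g$, and $A$ agrees with $D_\Gamma\theta(x')$ on the tangent plane. In case (b), take $A=D_\Gamma\theta(x')$. Integration along the chord gives

$$
|T_\theta x'-T_\theta x-(I+A)(x'-x)|\le r\mu(r).
$$

We have $(j_\theta n_\theta)(x')=\operatorname{cof}(I+A)n(x')$ and $\operatorname{cof}(I+A)^\top(I+A)=\det(I+A)\,I$. Therefore

$$
k_\theta\ge(1-ct)k-c\,\mu(r)r^{1-N}.
$$

Since $\int\Xi k\,ds=|\mathbb S|/2$ and $\int_{\Gamma_r}|x'-x|^{a+1-N}ds\le c_a$ for $a>0$, the first term in (2.5) satisfies both claimed bounds.

*Step 2: hidden targets.* Let $v\in\mathcal L$, and write $l=\ell(v)$ and $\mu=\mu(l)$. There are $b\in S$ and $\tau\in(0,1)$ with $T_\theta b=(1-\tau)T_\theta x+\tau T_\theta h(v)$. By the oscillation bound,

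$$
|T_\theta b-T_\theta(x+\tau lv)|\le\tau(1-\tau)l\mu .
$$

Thus $|b-x-\tau lv|\le2\tau l\delta$, where $\delta=(1-\tau)\mu$. In particular $\mu>0$, since $x+\tau lv\notin S$.

By (1.2), $S$ contains a ball of radius $c\tau l\delta$ inside $B_{3\tau l\delta}(x+\tau lv)$. The directions of this ball fill a fixed fraction of the cap $\mathcal C=\{v'\in\mathbb S:|v'-v|\le6\delta\}$. As $\mu$ is small, these directions satisfy

$$
\ell(v')\le\tau l(1+3\delta)\le l\Big(1-\frac{1-\tau}2\Big),\qquad\text{hence}\qquad l^a-\ell(v')^a\ge\frac{a\,\delta\,l^a}{2\mu}\quad(0<a\le1).
$$

Let $\mathfrak M$ be the Hardy–Littlewood maximal operator on $\mathbb S$. Summing the Poincaré inequality over dyadic caps shows that, for almost every $v$, the mean of $|\ell^a-\ell^a(v)|$ over $\mathcal C$ is at most $c\,\delta\,\mathfrak M|D\ell^a|(v)$. The unknown radius $\delta$ cancels, and we obtain

$$
\mathfrak M|D\ell^a|(v)\ge c_a\,\frac{\ell(v)^a}{\mu(\ell(v))}\qquad\text{for almost every }v\in\mathcal L .
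$$

Now use Lemma 2.2 and the weak type $(1,1)$ inequality. In case (a), the choice $a=\alpha$ gives $|\mathcal L|\le cM\theta(x)$. In case (b), the choice $a=\gamma/2$ gives $|\mathcal L\cap\{\ell\ge r\}|\le c_\gamma tr^{-\gamma/2}$, and hence $\int_{\mathcal L}\ell^\gamma dv\le c_\gamma t$. □

**Theorem 2.1.** *For $\theta,\theta'\in\mathcal D(\Theta)$,*

$$
\|K_{\theta'}-K_\theta\|_{L^\infty\to L^4}+\|K_{\theta'}-K_\theta\|_{L^{4/3}\to L^1}\le c\,\|\theta'-\theta\|_\Theta. \tag{2.6}
$$

*For $\theta,\theta'\in\mathcal D(\Theta_0)$ and $0<\gamma\le1$,*

$$
\|K_{\theta'}-K_\theta\|_{C^{0,\gamma}\to L^\infty}\le c_\gamma\operatorname{Lip}(\theta'-\theta). \tag{2.7}
$$

*Proof.* We have $|n_\theta\cdot\pi_\theta-n\cdot\pi|\le c\operatorname{Lip}\theta$. So (1.3) and Lemma 2.3(a) yield

$$
|(K_\theta-K)g(x)|\le c\,(\operatorname{Lip}\theta+M\theta(x))\|g\|_{L^\infty}. \tag{2.8}
$$

For a general pair, take $T_\theta\Omega_g$ as the reference cavity and $\tilde\theta=(\theta'-\theta)\circ T_\theta^{-1}$ as the deformation, after decreasing $\delta_0$. The chain rule gives $\operatorname{Lip}\tilde\theta\le2\operatorname{Lip}(\theta'-\theta)$ and

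$$
(M\tilde\theta)\circ T_\theta\le c\,M(\theta'-\theta)+c\operatorname{Lip}(\theta'-\theta)\,M\theta .
$$

This proves the first bound in (2.6). The same bound holds for the symmetric operator $j_{\theta'}K_{\theta'}-j_\theta K_\theta$, so duality gives the second. Finally, $K_{\theta'}-K_\theta$ annihilates constants. Applying Lemma 2.3(b) to $g-g(x)$ proves (2.7). □

## 3 Differentiability of the radiation operator

Let $\Gamma_r$ have a tangent plane at $x$, and put $\mathbb H=\{\eta:n(x)\cdot\eta>0\}$. A *representation* of $\eta$ is a pair $(\lambda,b)\in[1,\infty)\times S$ with $\eta=\lambda(b-x)$. We have $n(x)\cdot(b-x)\le o(|b-x|)$ as $b\to x$ in $S$. This implies the following compactness property.

> (C) If $\lambda_j\ge1$, $b_j\in S$ and $\lambda_j(b_j-x)\to\eta\in\mathbb H$, then a subsequence of $(\lambda_j,b_j)$ converges to a representation of $\eta$.

If a point of $\Lambda$ has several representations, the motion of the shadow near it can depend nonlinearly on the deformation. The next lemma shows that such points are negligible.

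**Lemma 3.1.** *For almost every $x\in\Gamma_r$, $\mathcal H^{N-1}$-almost every $\eta\in\Lambda\cap\mathbb H$ has exactly one representation.*

*Proof.* Existence follows from (C). For uniqueness we let the viewpoint vary. Let $x=\Phi(\zeta)$, $\zeta\in U\subset\mathbb R^{N-1}$, be a graph chart of $\Gamma_r$.

Choose countably many nonempty compact sets $P=[\lambda',\lambda'']\times(S_i\cap\overline B)$, with $B$ a ball and $\lambda'\ge1$, such that:

- the set $\{\lambda(b-x):(\lambda,b)\in P\}$ has diameter less than $r_0$ for all $x\in\Gamma_r$;
- each $(\lambda,b)\in[1,\infty)\times S$ lies in some $P$, with $\lambda'<\lambda<\lambda''$ if $\lambda>1$.

Define

$$
F_P(\zeta,\eta)=\max_{(\lambda,b)\in P}\,(e_i\cdot d-c_0|d|),\qquad d=\eta-\lambda(b-\Phi(\zeta)).
$$

This function is Lipschitz, and it increases at a rate of at least $1-c_0$ when $\eta$ moves along $e_i$. Hence $\{F_P=0\}$ is a Lipschitz graph over $U\times e_i^\perp$, with epigraph $\{F_P\ge0\}$.

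If $\eta$ has a representation in $P$, then $F_P(\zeta,\eta)\ge0$. Strict inequality would imply $\eta\in\Sigma^\circ$ by (2.2). So $F_P(\zeta,\eta)=0$ if in addition $\eta\in\Lambda$.

Lipschitz graphs have tangent hyperplanes almost everywhere, and those of two graphs agree almost everywhere on their intersection. Thus, outside an $\mathcal H^{2N-2}$-null set $\mathcal N$, all our graphs through a given point have a common tangent hyperplane. By Fubini's theorem in graph coordinates, the slice of $\mathcal N$ at almost every $\zeta$ is $\mathcal H^{N-1}$-null. Fix such a $\zeta$ at which $\Phi$ is differentiable.

Suppose that $\eta\in\Lambda\cap\mathbb H$, with $(\zeta,\eta)\notin\mathcal N$, has two representations $(\lambda_1,b_1)$ and $(\lambda_2,b_2)$. We may assume $\lambda_1>\lambda_2\ge1$. Let $(m',m)\in\mathbb R^{N-1}\times\mathbb R^N$ be a unit normal of the common tangent hyperplane. The graph property gives $m\ne0$.

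For $j=1,2$, the map $\zeta'\mapsto(\zeta',\lambda_j(b_j-\Phi(\zeta')))$ stays in one of the epigraphs and touches its boundary at $\zeta'=\zeta$. It is therefore tangent there, that is,

$$
m'=\lambda_1D\Phi(\zeta)^\top m=\lambda_2D\Phi(\zeta)^\top m .
$$

Hence $D\Phi(\zeta)^\top m=0$, and $m$ is parallel to $n(x)$. The same reasoning applies to $\lambda\mapsto(\zeta,\lambda(b_1-x))$ near $\lambda_1>1$ and gives $m\cdot\eta=0$. This contradicts $\eta\in\mathbb H$. □

For the next two lemmas, fix $x$ as in Lemma 3.1. Consider sequences with

$$
\theta_k'=\theta_k+t_k\xi_k,\qquad\operatorname{Lip}\theta_k\to0,\qquad0<t_k\to0,\qquad\operatorname{Lip}\xi_k\le1,\qquad\xi_k\to\xi\ \text{uniformly}.
$$

Objects belonging to $\theta_k$ and $\theta'_k$ are written $W_k$, $W_k'$, and so on. For $v\in\mathbb S_+$ and $r>0$, define

$$
V(rv)=r\,\frac{\xi(h(v))-\xi(x)}{\ell(v)},\qquad w(v)=(I-v\otimes v)\,\frac{\xi(h(v))-\xi(x)}{\ell(v)}. \tag{3.1}
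$$

The tangent field $w$ is the apparent velocity of the wall seen from $x$, known in computer vision as the optical flow [11]. It is bounded and belongs to $BV_{loc}(\mathbb S_+)$ by Lemma 2.2. Let $\nu$ be the outer normal on the reduced boundary $\partial^*W$.

In both proofs we take $x=0$ and subtract constants so that all fields vanish at $x$. This does not change $W_k$, $\ell_k$, $h_k$, $V$ or $w$.

**Lemma 3.2.** *For every $\varphi\in C^1_c(\mathbb H)$,*

$$
\mathcal E_k(\varphi):=\frac1{t_k}\int\varphi\,(1_{W_k'}-1_{W_k})\,d\eta-\int_{\partial^*W}\varphi\,V\cdot\nu\,d\mathcal H^{N-1}\longrightarrow0 .
$$

*Proof.* Let $\delta\in(0,1)$. Cover the points of $\Lambda\cap\operatorname{supp}\varphi$ that have several representations by open balls $B_i'$ whose radii satisfy $\sum r_i^{N-1}<\delta$. The remaining part $F$ of $\Lambda\cap\operatorname{supp}\varphi$ is compact.

If $(\lambda,b)$ is the unique representation of $\eta\in F$, then $V(\eta)=\lambda\xi(b)$. By (C), uniqueness and compactness of $F$, there are $r\in(0,1)$ and $k_0$ such that

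$$
|\lambda\xi_k(b)-V(\eta)|\le\delta\quad\text{whenever }k\ge k_0,\ \eta\in F,\ \lambda\ge1,\ b\in S,\ |\lambda b-\eta|<3r. \tag{3.2}
$$

By (2.1), $F$ is covered by at most $cr^{1-N}$ balls $B_r(\eta_j)$ with $\eta_j\in F$. A finite partition of unity gives $\varphi=\varphi_0+\sum\varphi_i'+\sum\varphi_j$, where the pieces are bounded by $|\varphi|$ and supported in $\mathbb R^N\setminus\Lambda$, $B_i'$ and $B_r(\eta_j)$, respectively.

For large $k$, compact subsets of $\Sigma^\circ$ lie in $\Sigma_k\cap\Sigma_k'$, and compact sets disjoint from $\overline\Sigma$ lie in $W_k\cap W_k'$. So $\mathcal E_k(\varphi_0)=0$ eventually. By (2.1) and (2.4), applied with reference cavity $T_k\Omega_g$, we have $\limsup|\mathcal E_k(\varphi_i')|\le cr_i^{N-1}$.

On $B_r(\eta_j)$, we compare $\Sigma_k'$ with the translate $\Sigma_k+t_kV_j$, where $V_j=V(\eta_j)$. Note that $\lambda T_k'b=\lambda T_kb+t_k\lambda\xi_k(b)$. By (3.2), for large $k$, every point of the ball that belongs to one of the two sets is within $\delta t_k$ of the other. Their symmetric difference in the ball thus lies within $\delta t_k$ of $\Lambda_k'\cup(\Lambda_k+t_kV_j)$. By (2.1), its measure is at most $c\,\delta t_kr^{N-1}$. Moreover, $1_{W_k}\to1_W$ in $L^1$, so

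$$
\frac1{t_k}\int\varphi_j\,(1_{W_k+t_kV_j}-1_{W_k})\longrightarrow\int_WV_j\cdot\nabla\varphi_j=\int_{\partial^*W}\varphi_jV_j\cdot\nu\,d\mathcal H^{N-1}.
$$

Letting $k\to\infty$ in (3.2) gives $|V-V_j|\le\delta$ on $\partial W\cap\operatorname{supp}\varphi_j$. Hence $\limsup|\mathcal E_k(\varphi_j)|\le c\,\delta r^{N-1}$.

Summing over all pieces, $\limsup|\mathcal E_k(\varphi)|\le c\,\delta$, with $c$ independent of $\delta$. □

Let $\ell^-\le\ell^+$ be the approximate lower and upper limits of $\ell$. We have

$$
\ell^-=\ell\quad\text{everywhere on }\mathbb S_+. \tag{3.3}
$$

Indeed, $\ell$ is lower semicontinuous on $\mathbb S_+$, so $\ell^-\ge\ell$. Conversely, the cone (1.2) at $h(v)$ shows that $\ell\le\ell(v)+O(\delta)$ on a fixed fraction of every small cap of radius $\delta$ about $v$.

**Lemma 3.3.** *Let $g\in C_c^\infty(\mathbb R^N)$ and $q_k=(g\circ h_k'-g\circ h_k)/t_k$. Then $\|q_k\|_{L^1(\mathbb S)}\le c\operatorname{Lip}g$. For every $\psi\in C(\mathbb S)$ that vanishes outside $\mathbb S_+$,*

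$$
\int\psi\,q_k\,dv\longrightarrow-\int_{\mathbb S_+}\psi\;w\cdot dD(g\circ h).
$$

*Proof.* With $g_k=g\circ T_k^{-1}$, we have

$$
t_kq_k=g_k\big(\ell_k'v-t_k\xi_k(h_k')\big)-g_k(\ell_kv).
$$

The $L^1$ bound follows from (2.3), and we may therefore assume $\psi\in C_c^\infty(\mathbb S_+)$. Since $\operatorname{Lip}(g_k-g)\to0$, replacing $g_k$ by $g$ changes $q_k$ by $o(1)$ in $L^1$. Also, $h'_k\to h$ in measure. Taylor's formula and polar coordinates give

$$
\int\psi q_k\,dv=-\int\psi\,\nabla g(h)\cdot\xi(h)\,dv+\frac1{t_k}\int\varphi\,(1_{W_k'}-1_{W_k})\,d\eta+o(1), \tag{3.4}
$$

where $\varphi(rv)=\psi(v)r^{1-N}\partial_rg(rv)$. On $\operatorname{supp}\psi$, all free paths have a common positive lower bound for large $k$. So we may cut off $\varphi$ near $0$ and apply Lemma 3.2.

To evaluate the limit, let a bar denote the mean over $r\in[\ell^-(v),\ell^+(v)]$, or the value if this interval is a point. For $Z\in C^1_c(\mathbb H)^N$, integration in polar coordinates and the $BV$ chain rule [1, Theorem 3.96] give

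$$
\int_{\partial^*W}Z\cdot\nu\,d\mathcal H^{N-1}=\int_W\operatorname{div}Z=\int\ell^{N-1}Z(\ell v)\cdot v\,dv-\int\overline{r^{N-2}Z(rv)}\cdot dD\ell .
$$

The first and last expressions integrate $Z$ against finite vector measures. Their equality thus extends to bounded Borel fields with compact support in $\mathbb H$. Take $Z=\varphi V$. The tangential part of $V(rv)$ is $rw(v)$, so the limit of (3.4) equals

$$
-\int\psi\;w\cdot\Big(\ell\,(I-v\otimes v)\nabla g(h)\,dv+\overline{\partial_rg}\;dD\ell\Big).
$$

By the chain rule, the measure in parentheses is $D(g\circ h)$. □

We can now state the main result on the radiation operator. Put $h^+(v)=x+\ell^+(v)v\in\Gamma_r$. On a silhouette, $h(v)$ is the occluding point and $h^+(v)$ is the point of the background behind it.

**Theorem 3.1.** *Let $\Omega_g$ satisfy $(\mathcal A_1)$.*

*(i) For every $g\in L^\infty(\Gamma_r)$, the map $\theta\mapsto K_\theta g$ is continuously Fréchet differentiable from $\mathcal D(\Theta)$ to $L^3(\Gamma_r)$.*

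*(ii) If $g$ is Hölder continuous, the same holds on $\mathcal D(\Theta_0)$.*

*(iii) Let $\xi\in\Theta$. For almost every $x$, the divergence of the field $w$ in (3.1) is a measure on $\mathbb S_+$ of total variation at most $c\,(\operatorname{Lip}\xi+M\xi(x))$. For every bounded Borel function $g$, the derivative at $\theta=0$ is given almost everywhere by*

$$
(K'[\xi]g)(x)=c_N\int_{\mathbb S_+}\big(n'[\xi]\cdot v+n\cdot w\big)\,g(h)\,dv+c_N\int_{\mathbb S_+}(n\cdot v)\,g(h^+)\,d(\operatorname{div}_{\mathbb S}w), \tag{3.5}
$$

*where $n$ and $n'[\xi]$ are evaluated at $x$.*

*Proof.* Let $\theta_k\ne\theta_k'$ tend to $0$ in the relevant space. Put $t_k=\|\theta_k'-\theta_k\|$, $\xi_k=(\theta_k'-\theta_k)/t_k$ and $D_k=(K_{\theta_k'}-K_{\theta_k})/t_k$. We construct a bounded linear map $\xi\mapsto K'[\xi]g$ such that

$$
D_kg-K'[\xi_k]g\to0\quad\text{in }L^3(\Gamma_r). \tag{3.6}
$$

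This is strict differentiability at $0$. The change of reference in the proof of Theorem 2.1 then gives strict differentiability at every point of the ball, which is equivalent to continuous differentiability. By the Arzelà–Ascoli theorem, it suffices to prove (3.6) when $\xi_k$ converges uniformly to a Lipschitz field $\xi$.

*Step 1: smooth $g$.* For any Lipschitz $\xi$, define

$$
(K'[\xi]g)(x)=c_N\int_{\mathbb S_+}(n'[\xi]\cdot v)\,g(h)\,dv-c_N\int_{\mathbb S_+}(n\cdot v)\,w\cdot dD(g\circ h). \tag{3.7}
$$

This is linear in $\xi$ and, by Lemma 2.2, bounded by $c\operatorname{Lip}\xi\,\|g\|_{C^1}$. For almost every $x$,

$$
D_kg(x)=c_N\int\frac{(n_k'\cdot v)_+-(n_k\cdot v)_+}{t_k}\,g(h_k')\,dv+c_N\int(n_k\cdot v)_+\,q_k\,dv .
$$

Since $(n_k'-n_k)/t_k-n'[\xi_k]\to0$, the first term differs by $o(1)$ from the first term of $K'[\xi_k]g(x)$. Since $(n_k\cdot v)_+\to(n\cdot v)_+$ uniformly, Lemma 3.3 shows that the second term converges to the second term of $K'[\xi]g(x)$. So does the second term of $K'[\xi_k]g(x)$, by dominated convergence. All terms are bounded uniformly in $x$, and (3.6) follows.

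*Step 2: general $g$.* As a limit of difference quotients, $K'[\xi]$ inherits the bounds (2.6) and (2.7) on smooth functions. A function in $C^{0,\gamma}$ is a limit of smooth functions in $C^{0,\gamma/2}$. Thus (2.7) proves (ii).

In case (i), $K'[\xi]$ extends to a bounded operator from $L^{4/3}$ to $L^1$, and density gives (3.6) in $L^1$. For bounded $g$, the functions $D_kg$ are bounded in $L^4$. By Fatou's lemma, so are the functions $K'[\xi_k]g$. Interpolation proves (i).

*Step 3: the formula.* Let $\psi\in C_c^\infty(\mathbb S_+)$. For small $t>0$, both $\int\psi(\pi_{t\xi})\,d\omega_{t\xi}$ and $\int\psi(\pi)\,d\omega$ equal $\int\psi\,dv$. Hence

$$
\Big|\int\big(\psi(\pi_{t\xi})-\psi(\pi)\big)\,d\omega\Big|\le\|\psi\|_\infty\,|\omega_{t\xi}-\omega|(\Gamma_r).
$$

The derivative of $\pi_{t\xi}(h(v))$ at $t=0$ is $w(v)$. Dividing by $t$ and using Lemma 2.3(a), we obtain

$$
\Big|\int w\cdot\nabla\psi\,dv\Big|\le c\,(\operatorname{Lip}\xi+M\xi(x))\|\psi\|_\infty .
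$$

This is the bound on $\operatorname{div}_{\mathbb S}w$.

Let $g$ be smooth. On the jump set of $\ell$, denote by $g^\pm$ and $w^\pm$ the traces of $g\circ h$ and $w$ on the side of $\ell^\pm$. By (3.3), $w^-=w$, and

$$
g^+w^+-g^-w^-=g^+(w^+-w^-)+w^-(g^+-g^-).
$$

Together with the usual product rule for the diffuse parts, this yields

$$
\operatorname{div}_{\mathbb S}\big((g\circ h)w\big)=g(h^+)\operatorname{div}_{\mathbb S}w+w\cdot D(g\circ h).
$$

Testing with $(n\cdot v-\delta)_+$ and letting $\delta\downarrow0$ turns (3.7) into (3.5).

Finally, under bounded pointwise convergence of $g$, the left-hand side of (3.5) converges in $L^1$ and the right-hand side converges almost everywhere. So (3.5) extends to all bounded Borel functions. □

**Remark 3.1.** Let $J_\ell$ be the jump set of $\ell$, with normal $\nu_\ell$ pointing to the side of $\ell^+$. The last integral in (3.5) contains the shadow term

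$$
c_N\int_{J_\ell\cap\mathbb S_+}(n\cdot v)\,g(h^+)\,(w^+-w^-)\cdot\nu_\ell\,d\mathcal H^{N-2}.
$$

It measures the rate at which the background is uncovered, and it is the counterpart of the silhouette integrals in [2, 7, 14, 21].

## 4 Differentiability of the control-to-state operator

With measurable conductivity, $W^{1,q}$ regularity for $q>N$ is not available in three dimensions. We work in Morrey spaces instead. For $m\in(N-2,N)$, let $Y$ be the space of $y\in H^1(\Omega)$ with

$$
\sup_{B_r}\ r^{-m}\int_{\Omega\cap B_r}|\nabla y|^2dx<\infty .
$$

Let $Y^-$ be the space of $F\in H^1(\Omega)^*$ such that $|\langle F,\varphi\rangle|\le cr^{m/2}\|\varphi\|_{H^1}$ whenever $\varphi$ is supported in a ball of radius $r$. Both carry their natural norms. By Morrey's theorem, $Y\hookrightarrow C^{0,\gamma}(\overline\Omega)$ with $\gamma=(m-N+2)/2$. In particular, $Y$ embeds compactly in $C(\overline\Omega)$.

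We use the following theorem of Griepentrog [9]; see also [10]. *Under $(\mathcal A_1)$ and $(\mathcal A_2)$, there is $\bar m>N-2$ such that the form $\int_\Omega(\kappa\nabla y\cdot\nabla\varphi+y\varphi)\,dx$ defines an isomorphism from $Y$ onto $Y^-$ for all $m\in(N-2,\bar m)$.*

Fix such an $m\le N-3/2$, and put $q=2N/(N-m)\in(N,4]$ and $q'=q/(q-1)$. The Hölder, Sobolev and trace inequalities give

$$
W^{1,q}(\Omega)\hookrightarrow Y,\qquad L^2(\Omega),\ L^3(\Gamma_r\cup\Gamma_0)\hookrightarrow W^{1,q'}(\Omega)^*\hookrightarrow Y^-. \tag{4.1}
$$

Let $A_\theta=d_\theta DT_\theta^{-1}DT_\theta^{-\top}$, and define $\mathcal B_\theta:Y\to Y^-$ by

$$
\langle\mathcal B_\theta y,\varphi\rangle=\int_\Omega\kappa A_\theta\nabla y\cdot\nabla\varphi\,dx+\int_{\Gamma_0}y\varphi\,ds .
$$

The operator $\mathcal B_0$ is an injective compact perturbation of an isomorphism, hence an isomorphism. For small $\delta_0$, all $\mathcal B_\theta$ therefore have uniformly bounded inverses.

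**Definition 4.1.** A function $y\in Y$ is a state associated with $(u,\theta)$ if $E(y,u,\theta)=0$ in $Y^-$, where

$$
\langle E(y,u,\theta),\varphi\rangle=\int_\Omega\kappa A_\theta\nabla y\cdot\nabla\varphi+\int_{\Gamma_r}j_\theta G_\theta(\sigma|y|^3y)\varphi+\int_{\Gamma_0}\varepsilon\sigma(|y|^3y-y_0^4)\varphi-\int_{\Omega_s}d_\theta u\varphi .
$$

This is the weak form of (SL) on the deformed crucible, pulled back by $T_\theta$.

**Lemma 4.1.** *The map $E:Y\times L^2(\Omega_s)\times\mathcal D(X)\to Y^-$ is continuously Fréchet differentiable. The derivative of $G_\theta g$ at $\theta=0$ is*

$$
G'[\xi]g=-\varepsilon(I-K\rho)^{-1}K'[\xi](I-\rho K)^{-1}\varepsilon g. \tag{4.2}
$$

*Proof.* The coefficients $A_\theta$, $d_\theta$ and $j_\theta$ are smooth in $\theta$ with values in $L^\infty$. The function $t\mapsto|t|^3t$ is $C^3$, so its superposition operator is $C^1$ on $C^{0,\gamma}$. By (4.1), it remains to show that $(\theta,g)\mapsto G_\theta g$ is $C^1$ from $\mathcal D(X)\times C^{0,\gamma}$ to $L^3$.

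First fix $g$. For black walls, $G_\theta=I-K_\theta$, and Theorem 3.1(ii) applies. For $X=\Theta$, (1.4) gives

$$
G_{\theta'}-G_\theta=-\varepsilon(I-K_{\theta'}\rho)^{-1}(K_{\theta'}-K_\theta)(I-\rho K_\theta)^{-1}\varepsilon. \tag{4.3}
$$

Let $\theta_k,\theta_k'\to\theta$, and define $D_k$ and $\xi_k$ as in the proof of Theorem 3.1. By (2.6), the functions $R_k=(I-\rho K_{\theta_k})^{-1}\varepsilon g$ are uniformly bounded and converge in $L^4$ to $R=(I-\rho K_\theta)^{-1}\varepsilon g$. The second bound in (2.6) and Theorem 3.1(i) show that $D_kR_k-K_\theta'[\xi_k]R\to0$ in $L^1$. Both terms are bounded in $L^4$.

Also by (2.6), $(I-K_{\theta_k'}\rho)^{-1}\to(I-K_\theta\rho)^{-1}$ in the norm of operators from $L^4$ to $L^1$. Inserting these facts in (4.3) and interpolating, we see that $\theta\mapsto G_\theta g$ is strictly differentiable in $L^3$, and that (4.2) holds.

In both cases, $G_\theta$ is Lipschitz in $\theta$ as an operator from $C^{0,\gamma}$ to $L^3$. Hence the derivative in $\theta$ is linear and uniformly bounded in $g$, and both partial derivatives are jointly continuous. □

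In [16], invertibility of the linearized operator is ensured by an eigenvalue hypothesis. The following comparison principle makes this unnecessary. We claim no novelty for it; compare [6, 13]. The proof uses the classical logarithmic test function, cf. [8, Chapter 8].

**Lemma 4.2.** *Let $a\in L^\infty(\Gamma_r\cup\Gamma_0)$ be positive almost everywhere. Suppose that $y\in Y$ satisfies*

$$
\int_\Omega\kappa A_\theta\nabla y\cdot\nabla\varphi+\int_{\Gamma_r}j_\theta G_\theta(ay)\varphi+\int_{\Gamma_0}\varepsilon ay\varphi\le0\qquad\text{for all }0\le\varphi\in H^1(\Omega).
$$

*Then $y\le0$.*

*Proof.* Take $\varphi=y_+/(y_++\delta)$. By (1.4),

$$
-\int j_\theta G_\theta(ay)\varphi\le\int j_\theta\big(H_\theta(ay_+)-\varepsilon ay_+\varphi\big)=\int j_\theta\,\varepsilon ay_+(1-\varphi)\le c\,\delta .
$$

Consequently,

$$
\int_\Omega|\nabla\log(1+y_+/\delta)|^2dx+\frac1\delta\int_{\Gamma_0}\frac{a\,y_+^2}{y_++\delta}\,ds\le c .
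$$

As $\delta\downarrow0$, the second term forces $y_+=0$ on $\Gamma_0$. By the Poincaré inequality, $\log(1+y_+/\delta)$ then stays bounded in $L^2(\Omega)$. Thus $y_+=0$. □

**Theorem 4.1.** *Let Assumption 1.1 hold. Each $(u,\theta)\in L^2(\Omega_s)\times\mathcal D(X)$ has a unique state $y=\mathcal G(u,\theta)$. If $u\ge0$, then $y\ge y_{\min}$, and $\mathcal G$ is continuously Fréchet differentiable in a neighborhood of $(u,\theta)$, with values in $Y\hookrightarrow H^1(\Omega)\cap C(\overline\Omega)$. Its derivative is $-(\partial_yE)^{-1}\partial_{(u,\theta)}E$.*

*Proof.* The expression $\mathcal B_\theta y-E(y,u,\theta)$ contains no derivatives of $y$. Hence $y\mapsto\mathcal B_\theta^{-1}(\mathcal B_\theta y-E(y,u,\theta))$ is a continuous compact map on $C(\overline\Omega)$. By Schaefer's theorem, existence follows from a uniform bound for the solutions of

$$
(1-\tau)\mathcal B_\theta y+\tau E(y,u,\theta)=0,\qquad0\le\tau\le1 .
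$$

Test with $\varphi=(y-k)_+$, where $k\ge1+\|y_0\|_\infty$. For nested sets $F_1,F_2\subset\Gamma_r$, (1.4) gives $\int j_\theta(G_\theta1_{F_1})1_{F_2}\ge0$. Since $G_\theta1=0$, the layer-cake formula shows that the radiation term is nonnegative. The terms on $\Gamma_0$ are at least $c\int_{\Gamma_0}\varphi^2$. So $\|\varphi\|_{H^1}^2\le c\int|u|\varphi$, and the same holds for $(-y-k)_+$. As $N\le3$, Stampacchia's argument gives $\|y\|_\infty\le c(1+\|u\|_{L^2})$. The equation then bounds $y$ in $Y$, uniformly in $\theta$.

The difference of two states satisfies Lemma 4.2 with equality. Here $a$ is the difference quotient of $\sigma|t|^3t$, and $a=1$ where the states agree. This proves uniqueness. For $u\ge0$, the lemma applies in the same way to $y_{\min}-y$.

At such a state, $\partial_yE$ is a compact perturbation of $\mathcal B_\theta$. It is injective by Lemma 4.2 with $a=4\sigma y^3$, and is therefore an isomorphism. Lemma 4.1 and the implicit function theorem complete the proof. □

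**Remark 4.1.** We do not know whether Theorem 4.1 holds with $X=\Theta_0$ for gray walls.

## 5 First-order necessary optimality conditions for (P)

If $\Theta_{ad}$ is compact and a feasible point exists, then (P) has a solution. Indeed, along a minimizing sequence the states are bounded in $Y$. After passing to a subsequence, $\theta_k$ converges strongly, $u_k$ weakly in $L^2$, and $y_k$ uniformly and weakly in $H^1$. The state equation and (1.1) pass to the limit, and $J$ is lower semicontinuous along the sequence.

Now let $(\bar u,\bar\theta)$ be a local solution in $L^2(\Omega_s)\times X$, with state $\bar y$. We may take $T_{\bar\theta}\Omega_g$ as the reference cavity, since the substitution $\theta\mapsto(\theta-\bar\theta)\circ T_{\bar\theta}^{-1}$ is an affine isomorphism of the deformation spaces. So we assume $\bar\theta=0$.

**Definition 5.1.** The *linearized Slater condition* holds if there are $u_0$ with $u_a\le u_0\le u_b$ and $\xi_0\in\Theta_{ad}$ such that $\bar y+\mathcal G'(\bar u,0)(u_0-\bar u,\xi_0)$ satisfies all state constraints in (1.1) strictly.

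**Theorem 5.1.** *Let Assumption 1.1 hold, and let $(\bar u,0)$ be a local solution of (P) that satisfies the linearized Slater condition. Then there are $p\in W^{1,q'}(\Omega)$ and nonnegative regular Borel measures $\mu_a,\mu_b$ on $\overline\Omega_g$ and $\mu_s$ on $\overline\Omega_s$ with the following properties.*

- *With $\mu=\mu_s+\mu_b-\mu_a$, the adjoint equation holds for all $\varphi\in W^{1,q}(\Omega)$:*

$$
\int_\Omega\kappa\nabla p\cdot\nabla\varphi+4\int_{\Gamma_r}\sigma\bar y^3(Gp)\varphi+4\int_{\Gamma_0}\varepsilon\sigma\bar y^3p\varphi=\int_{\Omega_g}(\nabla\bar y-z)\cdot\nabla\varphi+\int_{\overline\Omega}\varphi\,d\mu. \tag{5.1}
$$

- *Complementary slackness holds:* $\int(\bar y-y_a)\,d\mu_a=\int(y_b-\bar y)\,d\mu_b=\int(y_{\max}-\bar y)\,d\mu_s=0$.
- *The source satisfies $\bar u=\min\{u_b,\max\{u_a,-p/\beta\}\}$.*
- *Let $R=(I-\rho K)^{-1}\varepsilon\sigma\bar y^4$ and $R^*=(I-\rho K)^{-1}\varepsilon p$. For all $\xi\in\Theta_{ad}$,*

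$$
\begin{aligned}
0\le{}&\int_{\Omega_g}\Big(\tfrac12|\nabla\bar y-z|^2\operatorname{div}\xi-(\nabla\bar y-z)\cdot D\xi^\top\nabla\bar y\Big)+\int_{\Omega_s}\Big(\tfrac\beta2\bar u^2+\bar up\Big)\operatorname{div}\xi\\
&+\int_\Omega\kappa\big(D\xi+D\xi^\top-\operatorname{div}\xi\,I\big)\nabla\bar y\cdot\nabla p-\int_{\Gamma_r}G(\sigma\bar y^4)\,p\operatorname{div}_\Gamma\xi+\int_{\Gamma_r}R^*\,K'[\xi]R .
\end{aligned}\tag{5.2}
$$

*All integrals converge absolutely. For $\xi\in\Theta$, the function $K'[\xi]R$ is given by (3.5).*

*Proof.* By Theorem 4.1, the reduced objective and the state constraints are $C^1$, the latter with values in spaces of continuous functions. The multiplier rule under the linearized Slater condition [4] gives nonnegative measures that satisfy complementary slackness and

$$
\partial_uJ\,(u-\bar u)+\partial_\theta J\,\xi+\big\langle\partial_yJ+\mu,\ \mathcal G'(\bar u,0)(u-\bar u,\xi)\big\rangle\ge0 \tag{5.3}
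$$

for all $u_a\le u\le u_b$ and $\xi\in\Theta_{ad}$.

Let $L=\partial_yE(\bar y,\bar u,0)$, and define $\mathcal P(F)=\langle\partial_yJ+\mu,L^{-1}F\rangle$ for $F\in Y^-$. By (4.1) and reflexivity, the restriction of $\mathcal P$ to $W^{1,q'}(\Omega)^*$ is represented by some $p\in W^{1,q'}(\Omega)$. The choice $F=L\varphi$ gives (5.1). The last term of (5.3) equals $-\mathcal P(\partial_uE\,(u-\bar u)+\partial_\theta E\,\xi)$.

All parts of this argument of $\mathcal P$ lie in $W^{1,q'}(\Omega)^*$, except possibly one of the form $F_f:\varphi\mapsto\int f\cdot\nabla\varphi$ with $|f|\le c|\nabla\bar y|$. We claim that $\mathcal P(F_f)=\int f\cdot\nabla p$ for every such $f$.

The claim holds for bounded $f$, and the functionals $F_f$ are uniformly bounded in $Y^-$. Taking $f=\min\{|\nabla\bar y|,k\}\nabla p/|\nabla p|$ and letting $k\to\infty$ shows that $|\nabla\bar y||\nabla p|\in L^1(\Omega)$. For general $f$, let $f_k=f1_{\{|f|\le k\}}$. The sequence $L^{-1}F_{f_k}$ is bounded in $Y$. By uniqueness, it converges to $L^{-1}F_f$ uniformly and weakly in $H^1$. This proves the claim.

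Now $\xi=0$ in (5.3) gives $\int_{\Omega_s}(p+\beta\bar u)(u-\bar u)\ge0$, which is the projection formula. For $u=\bar u$, insert the derivatives $\operatorname{div}\xi$, $\operatorname{div}_\Gamma\xi$ and $\operatorname{div}\xi\,I-D\xi-D\xi^\top$ of $d_\theta$, $j_\theta$ and $A_\theta$. By (4.2) and the symmetry of $K$,

$$
-\int_{\Gamma_r}p\,G'[\xi](\sigma\bar y^4)\,ds=\int_{\Gamma_r}R^*K'[\xi]R\,ds .
$$

This yields (5.2). □

## 6 Failure of second-order differentiability

The second-order conditions of [16] rest on a twice differentiable control-to-state operator. With respect to the shape, this property can fail when rays graze three obstacles at once.

**Theorem 6.1.** *For $N=2$ and $N=3$, there are data with $C^\infty$ boundaries and $\kappa=\varepsilon=1$, a bounded source $\bar u\ge0$, and a field $\xi\in C_c^\infty(\Omega)^N$, such that $t\mapsto\mathcal G(\bar u,t\xi)\in C(\overline\Omega)$ has no second-order Taylor expansion at $t=0$.*

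*Proof.* *Step 1: a view factor.* Let $Q$ be a smooth compact convex body with $[-1,1]^N\subset Q\subset B_2(0)\cap\{x_N\le1\}$. Let $Q_\pm$ be its translates by $(\pm10,0,\dots,0)$, and put

$$
\Omega_g=B_{20}(0)\setminus(Q_-\cup Q\cup Q_+).
$$

Choose $\xi\in C_c^\infty(B_4(0))^N$ with $\xi(x)=x$ on $B_3(0)$. Then $T_{t\xi}$ replaces $Q$ by $(1+t)Q$ and fixes the other walls. With $\chi=1_{\partial Q_+}$, let

$$
f(t)=\int_{\partial Q_-}K_{t\xi}\chi\,ds .
$$

The measure $(n\cdot v)\,ds\,dv$ is the invariant measure on oriented lines. So $f(t)/c_N$ is the measure of the lines that leave $Q_-$ and next hit $Q_+$.

Every segment from $Q_-$ to $Q_+$ has its midpoint in $Q$. Hence $f(t)=0$ for $t\ge0$. For small $t<0$, consider the lines through $(-10,a,1-s)$ and $(10,a',1-s')$, where $a,a'\in(-1,1)^{N-2}$ and $0<s,s'<|t|$. These points are interior to $Q_-$ and $Q_+$, and the segment between them lies above $(1+t)Q$. In these coordinates, the line measure has a density bounded below. Thus $f(t)\ge ct^2$ for $t<0$, and $f$ has no second-order expansion at $0$.

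*Step 2: a state that is constant on each wall.* Let $\bar y$ be harmonic in $\Omega_g$, with the value $1$ on $\partial B_{20}(0)$, $1+\tau$ on $\partial Q_-\cup\partial Q$, and $1+\tau+\tau'$ on $\partial Q_+$. Here $\tau>0$ is small. The interface condition requires the derivative of $\bar y$ into the solid to be

$$
\phi=(I-K)(\sigma\bar y^4)-(\partial_n\bar y)_g .
$$

This function is Lipschitz. To see this, let $I+\theta_s$ be the flow of a smooth field that is tangent to $\Gamma_r$ and supported near it. For locally constant $g$, we have $K_{\theta_s}g=(Kg)\circ(I+\theta_s)$. So (2.8) bounds the tangential derivatives of $Kg$.

For $\tau'=0$, Hopf's lemma and the positivity of $K$ give $\phi>0$ on the three bodies and $\phi<0$ on $\partial B_{20}(0)$. These signs persist for small $\tau'>0$, and $\phi=O(\tau+\tau')$.

Changing $\tau'$ adds a nonzero multiple of $f$ to the function

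$$
f_0(t)=\int_{\partial Q_-}K_{t\xi}(\sigma\bar y^4)\,ds .
$$

So $f_0$ has a second-order expansion for at most one $\tau'$. Fix a small $\tau'\in(0,\tau)$ for which it has none.

By Whitney's extension theorem, there is a $C^{1,1}$ function $e$ with $e=0$ and $-\partial_ne=\phi$ on $\Gamma_r$. In the thin solid collar of $\Gamma_r$ where $|e|\le\delta$, define $\bar y$ as its wall value plus $e-e^2/(2\delta)$. Extend it by constants to the rest of the three bodies. For small $\delta$, in the collar,

$$
\Delta\bar y=(1-e/\delta)\Delta e-|\nabla e|^2/\delta\le0 .
$$

Let $\Omega$ be a ball about $0$, slightly larger than $B_{20}(0)$, whose boundary lies in the outer collar. Put $\bar u=-\Delta\bar y$ in $\Omega_s$, and define $y_0$ by $y_0^4=\bar y^4+\sigma^{-1}\partial_{n_0}\bar y$ on $\Gamma_0$. Then $\bar u$ is bounded and nonnegative, $y_0^4\ge1/2$ for small $\tau$ and $\delta$, and $\bar y=\mathcal G(\bar u,0)$.

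*Step 3: conclusion.* Suppose that $y_t=\mathcal G(\bar u,t\xi)$ has a second-order expansion in $C(\overline\Omega)$. Then

$$
\sigma y_t^4=\sigma\bar y^4+tg_1+t^2g_2+o(t^2)\quad\text{uniformly}.
$$

Test the state equation with $\varphi\in C_c^\infty$ that equals $1$ near $Q_-$ and is supported close to $Q_-$, where $\xi=0$. This gives

$$
\int_{\partial Q_-}K_{t\xi}(\sigma y_t^4)\,ds=\int_{\partial Q_-}\sigma y_t^4\,ds-\int_\Omega y_t\Delta\varphi\,dx-\int_{\Omega_s}\bar u\varphi\,dx .
$$

The right-hand side has a second-order expansion. By Theorem 3.1(i), so do $t\int_{\partial Q_-}K_{t\xi}g_1$ and $t^2\int_{\partial Q_-}K_{t\xi}g_2$. Since $K_{t\xi}$ is a contraction on $L^\infty$, it follows that $f_0$ has a second-order expansion. This contradicts the choice of $\tau'$. □

**Remark 6.1.** In Step 1, neither $Q_-$ nor $Q_+$ moves. Differentiating the kernel with the visibility factor held fixed would give $f'\equiv0$, although $f$ is not constant. The shadow term in (3.5) therefore cannot be omitted.
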